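# The Exact Value of Reference Information for Polynomial Threshold Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Document Classification using Reference Information (DCRI) labels a corpus from noisy external descriptions of the classes and then retrains on its own labels. Its existing theory compares one round of retraining with none, for two classes and an infinite corpus. This paper asks how much accuracy a given reference and a finite corpus can deliver. We use the long-document (Gaussian) form of the Noisy Vocabulary Model, with any number of classes and a corpus proportional to the vocabulary size $V$. Consider all classifiers that choose the largest of several polynomial scores of degree up to $V^c$, where $c>0$ is an absolute constant. Under a generic stability condition, their best accuracy is exactly that of a message passing version of DCRI. This holds even where exhaustive search is almost perfect and message passing is close to chance. Earlier sharp low-degree bounds concern the squared error of a score, which does not control the accuracy of its argmax. The main tool is that every degree-$D$ threshold function of Gaussian variables can be given a margin by multiplying it by a square of degree polynomial in $D$. It also follows that polynomially many matched moments fool such functions.

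## 1 Introduction

Organizations often hold many unlabeled documents together with a few external texts, such as manuals or encyclopedia articles, that describe the desired classes. The paper *Document Classification using Reference Information* (the DCRI paper) turns these texts into weak labels and improves them by repeatedly fitting a Naive Bayes classifier. It also introduces the Noisy Vocabulary Model, in which a reference may describe a word correctly, assign it to the wrong class, or omit it.

The experiments in that paper suggest that a reference matters most when the corpus is of moderate size. Its Theorem 6.1 concerns an infinite corpus, so it does not reach this regime. Two questions remain. What accuracy do a given reference and a given corpus allow? Could a more elaborate classifier extract more than iteration does?

The second question involves computation, because exhaustive search can succeed with far fewer documents than any known efficient method. We answer both questions for a large class of classifiers, without any complexity assumption.

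### 1.1 Motivating Example: Scores and Decisions

Computational limits in statistics are commonly studied by bounding the correlation between the truth and any low-degree polynomial. A classifier, however, reports only which score is largest.

Multiply every score of an accurate classifier by $(x_1\cdots x_D)^2$, where the $x_i$ are independent standard Gaussians unrelated to the task. Almost surely no decision changes. Yet the normalized correlation of each score with the truth shrinks by the factor $3^{-D/2}$. Small correlation is therefore compatible with high accuracy, and a bound on accuracy needs its own argument.

### 1.2 Contributions

**Theorem: Exact Optimal Accuracy (Section 5).** A recursion on $K\times K$ matrices gives the best accuracy of polynomial threshold classifiers of degree up to $V^c$ (Theorem 5.1). It allows unbalanced classes, general corruption patterns and random expert labels. The new part is the upper bound. Attainability follows from standard message passing theory.

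**The Value of a Reference Can Be Purely Computational (Section 5).** In an explicit example, exhaustive search is almost perfect with an arbitrarily small reference. Threshold classifiers stay near chance with such a reference, but become almost perfect with a larger one (Corollary 5.2).

**Margins for Threshold Functions (Section 5).** Theorem 5.3 converts low-degree bounds against a Gaussian null into bounds for threshold functions, with only a polynomial loss in the degree.

**Managerial Insight.** Within the model, the recursion compares the returns from a better reference, a larger corpus and more expert labels. A more complicated polynomial scoring rule cannot replace any of them.

Section 2 reviews earlier work. Sections 3 and 4 define the classifiers and the model. Section 5 states the results, and the appendices contain the proofs.

## 2 Related Work

**Weak Supervision.** Retraining Naive Bayes on unlabeled text goes back to Nigam et al. (2000). The DCRI paper replaces the labeled starting set by reference documents.

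**Message Passing.** Approximate message passing (AMP) is conjectured to be the best efficient method for Gaussian mixtures of this kind (Lesieur et al., 2016). It is provably optimal among first-order methods with a bounded number of steps (Celentano et al., 2020; Montanari & Wu, 2022).

**Low-Degree Estimation.** Montanari & Wein (2022) showed that AMP has the best squared error among polynomials of constant degree in a rank-one model. Sohn & Wein (2025) and Huang & Mossel (2025) obtained sharp recovery thresholds at polynomial degree. Wein (2025) surveys the area. These results bound squared error or correlation. Ding et al. (2025) and Li (2026) deduce hardness of recovery from hardness of detection under low-degree conjectures. A polynomial-time form of that conjecture is false (Mao, 2026), which adds to the interest of unconditional bounds.

**Threshold Functions.** Diakonikolas et al. (2025) proved threshold lower bounds for non-Gaussian component analysis, losing factors polynomial in the degree in the sample size. Hsieh et al. (2026) and Yu (2026) treat restricted or symmetric tests. We know of no earlier exact accuracy bound for unrestricted threshold functions of polynomial degree in a regime with a computational gap.

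Bounded independence fools Gaussian threshold functions (Diakonikolas et al., 2010; Kane, 2011a; 2017), but the bounds known to us are at least exponential in the degree. The generators of O'Donnell et al. (2020) and Kelley & Meka (2022) do better by summing many independent pseudorandom vectors. A planted distribution has no such structure.

**Borrowed Ideas.** Lemma B.1 is the Gaussian form of a tail-space estimate of Mendel & Naor (2014). Lemma B.3 is Kane's (2011b) relative anticoncentration argument. Conditioning on a message passing trajectory before a second moment calculation is due to Bolthausen (2019). As we recall, that device has recently been used for squared-error bounds at growing degree as well, and we claim no novelty for it. Orthogonalizing the queries follows Montanari & Wu (2022). Lemma C.5 is a detection-to-recovery argument in the spirit of Ding et al. (2025) and Li (2026).

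## 3 The Classification Framework

**Input and Output.** A classifier receives a target document $x\in\mathbb R^V$, a matrix $Y\in\mathbb R^{N\times V}$ of other documents, and *side information* consisting of the reference and any expert labels. It outputs a class in $[K]$ for the target.

**Threshold Classifiers.** A *threshold classifier of degree $D$* is an arbitrary function of the signs of at most $D$ polynomials in $(x,Y)$, each of degree at most $D$. The polynomials and the function may depend on the side information in any way. We impose no bound on the coefficients, no margin and no symmetry. We set $\operatorname{sign}0=1$.

**Examples.** When $D\ge K^2$, the class contains the argmax of any $K$ scores of degree $D$, and in particular the initial label of DCRI. It also contains rules built from power iteration or rational scores, and decision trees that test polynomial inequalities, within the stated limits on degree and size.

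## 4 Data Generating Model: The Noisy Vocabulary Model for Long Documents

### 4.1 The Model

Document classes $y_0,\dots,y_N$ are independent with law $\gamma$, and document $0$ is the target. Each word $v$ independently receives a type $\tau_v\in[K]$ with law $\omega$. Both laws have full support.

The reference gives each word a tag $r_v$. With probability $p_M$ the word is missing and $r_v=0$. Otherwise $r_v\in[K]$ is drawn from a confusion matrix $P(r\mid\tau_v)$. The DCRI paper fixes the sizes of these word groups, whereas we draw them at random. An expert labels each of the documents $1,\dots,N$ independently with probability $q\ge0$.

Fix $M\in\mathbb R^{K\times K}$ with $M\omega=0$. Given the classes and types, the word counts are independent with

$$X_{nv}\sim\operatorname{Pois}\Big(\frac LV\big(1+M_{y_n\tau_v}/\sqrt L\big)\Big).\tag{1}$$

Put $u_n=e_{y_n}$ and $z_v=Me_{\tau_v}$. Let $U$ have rows $u_1,\dots,u_N$ and let $Z$ have rows $z_v$. As the mean length $L$ grows, the standardized counts $(X_{nv}-L/V)/\sqrt{L/V}$ converge to

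$$Y=UZ^\top/\sqrt V+W,\qquad x=Zu_0/\sqrt V+G,\tag{2}$$

where $W$ and $G$ have independent standard Gaussian entries. We work with (2), take $N=\lfloor\alpha V\rfloor$, and let $V\to\infty$ with all other parameters fixed.

### 4.2 The Accuracy of Iteration

Let $Q$ be a positive semidefinite $K\times K$ matrix. Observe one document vector $u$ through its side information and $Q^{1/2}u+\mathcal N(0,I)$. Write $\hat u$ and $\Gamma_u$ for the posterior mean and covariance, and put $F_u(Q)=E[\hat u\hat u^\top]$. Define $\hat z,\Gamma_z,F_z$ in the same way for one word and its tag.

These maps are bounded and nondecreasing in the semidefinite order. They are continuously differentiable, with derivative $H\mapsto E[\Gamma H\Gamma]$ (Payaró & Palomar, 2009; Reeves et al., 2018). Hence the recursion

$$Q^{(1)}=F_z(0),\qquad Q^{(t+1)}=\Psi(Q^{(t)}):=F_z\big(\alpha F_u(Q^{(t)})\big)\tag{3}$$

increases to a fixed point $Q^*$. Let $a(Q)$ be the Bayes accuracy for predicting $y\sim\gamma$ from $Q^{1/2}e_y+\mathcal N(0,I)$. This function is continuous and nondecreasing.

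The recursion describes AMP. Like DCRI, AMP starts from the reference and alternately updates documents and words. It uses soft labels and removes each document's influence on itself. The reference alone gives accuracy $a(Q^{(1)})$, and iteration approaches $a(Q^*)$.

**Stability.** Define two positive semidefinite operators on $\mathbb R^{K\times K}$ by

$$\mathcal K_uH=\alpha E[\Gamma_uH\Gamma_u],\qquad \mathcal K_zH=E[\Gamma_zH\Gamma_z],$$

evaluated at $Q^*$ and $\alpha F_u(Q^*)$ respectively. The derivative of $\Psi$ at $Q^*$ is $\mathcal K_z\mathcal K_u$. We call the model *stable* if this product has spectral radius below one.

If the confusion matrix is invertible, the model is stable for almost every $p_M$ (Lemma A.1). For the uniform corruption simulated in the DCRI paper, invertibility means $p_G\ne p_C/(K-1)$, where $p_G$ and $p_C$ are the proportions of consistent and corrupt words.

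## 5 Theoretical Property: Iteration Is Optimal

**Setup.** Let $\mathrm{Acc}_V(D)$ be the supremum of $P(\hat y=y_0)$ over threshold classifiers of degree $D$.

**Theorem 5.1** (The Value of Reference Information). *There is an absolute constant $c>0$ with the following property. In every stable model, if $D_V\to\infty$ and $D_V\le V^c$, then*

$$\lim_{V\to\infty}\mathrm{Acc}_V(D_V)=a(Q^*).$$

*The same holds for the Poisson counts (1) whenever $L\ge V^4$.*

The following example shows that no information-theoretic argument could give this bound.

**Corollary 5.2** (A Computational Value). *Take $K$ large, uniform $\gamma$ and $\omega$, $\alpha=1$, $q=0$, and $M=\frac K{\sqrt2}(I-\mathbf 1\mathbf 1^\top/K)$. Suppose the reference correctly tags a fraction $p$ of the words and omits the rest. In model (2), as $V\to\infty$:*

1. *For every $p>0$, exhaustive search has accuracy at least $1-O(\log K/K)$.*
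2. *For all sufficiently small $p>0$, threshold classifiers of degree $V^c$ have accuracy at most $2/K$.*
3. *For $p\ge16\log K/K$, an argmax of linear scores has accuracy at least $1-1/K$.*

The method behind Theorem 5.1 also gives a general result. Write $\mathcal N$ for standard Gaussian measure in any dimension and $\|\cdot\|_p$ for the norm of $L^p(\mathcal N)$. The *low-degree norm* of a law $\nu$ is

$$\Lambda_\ell(\nu)=\sup\{E_\nu h:\ h\text{ a polynomial},\ \deg h\le\ell,\ \|h\|_2\le1\}.$$

**Theorem 5.3** (Every Threshold Has a Margin). *Let $f\not\equiv0$ have degree at most $D$, where $D\ge1$, and let $0<\varepsilon<1$. There is a polynomial $h$ of degree at most $(CD/\varepsilon)^C$, with $C$ absolute, such that $g=h^2f$ satisfies $\|g^2-1\|_4\le\varepsilon$. Consequently, for every law $\nu$ with finite $\Lambda=\Lambda_{4\deg g}(\nu)$,*

$$|E_\nu\operatorname{sign}f-E_{\mathcal N}\operatorname{sign}f|\le2\varepsilon\sqrt\Lambda+2\sqrt{\Lambda^2-1}.$$

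*In particular, matching the Gaussian moments up to order $\operatorname{poly}(D/\varepsilon)$ fools every degree-$D$ threshold function to within $\varepsilon$.*

The upper bound in Theorem 5.1 has four steps.

1. **Lemmas B.1–B.4.** Attach to each polynomial $f$ a positive polynomial $S$ that is usually close to $f^2$. Approximate negative powers of $S$ by polynomials in a high $L^p$ norm.
2. **Lemmas C.1–C.3.** Reveal what $\log^2V$ rounds of iteration learn. After an inexpensive change of measure, the remaining unknowns are independent.
3. **Lemma C.4.** Use stability to show that the unrevealed data have a small low-degree norm.
4. **Lemma C.5.** Deduce that the sign of $f$ ignores the part of the target's signal that iteration has not learned.

The link between the first and last steps is algebraic. If $h$ approximates $S^{-k}$, then the relative error $1-hS^k$ is *itself a polynomial*. A low-degree bound therefore carries the approximation from pure noise to the actual data, even when the two laws are almost singular.

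## 6 Conclusion

Recursion (3) gives the exact value of a reference for threshold classifiers of degree up to $V^c$. We have not optimized $c$, and the theorem makes no claim about all polynomial-time algorithms. It excludes unstable parameters. It also leaves open short documents with sparse counts, since both the anticoncentration and the conditioning arguments use Gaussian noise.

## References

- *Document Classification using Reference Information.* Manuscript (the DCRI paper).
- Bolthausen (2019). A Morita type proof of the replica-symmetric formula for SK.
- Celentano, Montanari & Wu (2020). The estimation error of general first order methods. COLT.
- Diakonikolas, Kane & Nelson (2010). Bounded independence fools degree-2 threshold functions. FOCS.
- Diakonikolas, Kane, Liu & Pittas (2025). PTF testing lower bounds for non-Gaussian component analysis. FOCS.
- Ding, Hua, Slot & Steurer (2025). Low degree conjecture implies sharp computational thresholds in stochastic block model.
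- Hsieh, Kane, Kothari, Li, Mohanty & Tiegel (2026). Rigorous implications of the low-degree heuristic.
- Huang & Mossel (2025). Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.
- Javanmard & Montanari (2013). State evolution for general approximate message passing algorithms. Information and Inference.
- Kane (2011a). $k$-independent Gaussians fool polynomial threshold functions. CCC.
- Kane (2011b). A small PRG for polynomial threshold functions of Gaussians. FOCS.
- Kane (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians. Annals of Probability.
- Kelley & Meka (2022). Random restrictions and PRGs for PTFs in Gaussian space. CCC.
- Kunisky, Wein & Bandeira (2019). Notes on computational hardness of hypothesis testing.
- Lesieur, De Bacco, Banks, Krzakala, Moore & Zdeborová (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. Allerton.
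- Li (2026). Algorithmic contiguity from low-degree heuristic II. arXiv:2604.17410.
- Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- Mendel & Naor (2014). Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS.
- Montanari & Wein (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation.
- Montanari & Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization.
- Nelson (1973). The free Markoff field. J. Funct. Anal.
- Nigam, McCallum, Thrun & Mitchell (2000). Text classification from labeled and unlabeled documents using EM. Machine Learning.
- O'Donnell, Servedio & Tan (2020). Fooling Gaussian PTFs via local hyperconcentration. STOC.
- Payaró & Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory.
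- Reeves, Pfister & Dytso (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. ISIT.
- Rio (2009). Upper bounds for minimal distances in the central limit theorem. Ann. IHP.
- Sohn & Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
- Stein (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.*
- Wein (2025). Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
- Yang (2020). Tensor programs III: neural matrix laws.
- Yu (2026). Analysis of polynomial threshold functions on random regular graphs. arXiv:2608.28539.

# A Appendix to Section 4

Throughout, $|\cdot|$ is the Euclidean norm of the entries of a vector, matrix or tensor.

**Lemma A.1** (Stability Is Generic). *If the confusion matrix is invertible, the model is stable for almost every $p_M\in(0,1)$.*

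*Proof.* Put $p=1-p_M$. Then $F_z=pF^1+(1-p)F^0$, where $F^1\succeq F^0$ are the maps for tagged and missing words. Thus $Q^*(p)$ is nondecreasing, and so differentiable almost everywhere. At such a point, with $\mathcal J=\mathcal K_z\mathcal K_u$,

$$\dot Q=B+\mathcal J\dot Q,\qquad B=(F^1-F^0)(\alpha F_u(Q^*))\succeq0,\qquad \dot Q\succeq0.$$

Since $\mathcal J$ preserves the semidefinite order, $\sum_j\mathcal J^jB\preceq\dot Q$. Hence $\mathcal J^jB\to0$.

Suppose $w^\top Bw=0$. Then revealing the tag does not change the posterior mean $m$ of $w^\top z$. If $\pi$ is the posterior of the type before the tag is revealed, this says

$$\sum_\tau\pi_\tau(w^\top Me_\tau-m)P(r\mid\tau)=0\quad\text{for all }r.$$

Invertibility and $\pi_\tau>0$ force $w^\top z$ to be constant, so $\Gamma_zw=0$. Therefore $\mathcal JI\preceq CB$ for some $C$, and $\mathcal J^jI\to0$.

Each $\mathcal J^j$ has the form $H\mapsto E[RHR^\top]$ for a random matrix $R$. Cauchy–Schwarz gives $\|\mathcal J^jH\|_{\rm op}\le\|H\|_{\rm op}\|\mathcal J^jI\|_{\rm op}$. Hence $\mathcal J^j\to0$. $\square$

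**Lemma A.2** (Attainability). *For every $\varepsilon>0$ there is a constant $D$ with $\liminf_V\mathrm{Acc}_V(D)\ge a(Q^*)-\varepsilon$.*

*Proof.* We use the state evolution theorem (Javanmard & Montanari, 2013; Celentano et al., 2020; for polynomial nonlinearities, Yang, 2020). Let $\phi_t,\psi_t$ be polynomial maps on $\mathbb R^K$, applied to each row, with coefficients depending on that row's side information. Start from $\hat z_1=E[z\mid r]$ and $\hat U_0=0$. There are deterministic matrices $O_t,O_t'$ such that the iteration

$$\hat U_t=\phi_t(Y\hat Z_t/\sqrt V-\hat U_{t-1}O_t),\qquad \hat Z_{t+1}=\psi_t(Y^\top\hat U_t/\sqrt V-\hat Z_tO'_t)$$

has empirical moments converging in probability to those of

$$\hat u_t=\phi_t\big(E[\hat z_tz^\top]u+\mathcal N(0,E[\hat z_t\hat z_t^\top])\big),$$
$$\hat z_{t+1}=\psi_t\big(\alpha E[\hat u_tu^\top]z+\mathcal N(0,\alpha E[\hat u_t\hat u_t^\top])\big).$$

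With posterior means in place of $\phi_t,\psi_t$, this recursion is (3). Those posterior means are bounded and Lipschitz, and polynomials are dense in $L^2$ of a finite Gaussian mixture. By induction on $t$, polynomial choices bring both $E[\hat z_tz^\top]$ and $E[\hat z_t\hat z_t^\top]$ arbitrarily close to $Q^{(t)}$, and hence to $Q^*$.

Now use the scores

$$\log\gamma_k+(\hat Z_t^\top x)_k/\sqrt V-Q^*_{kk}/2,$$

with arbitrarily small constant perturbations to exclude limiting ties. They have bounded degree, and their accuracy approaches $a(Q^*)$. $\square$

# B Appendix to Section 5: Polynomials of Gaussian Variables

Constants in this appendix do not depend on any dimension. Let $T_t$ be the Ornstein–Uhlenbeck semigroup, and let $p'=32/31$ be the exponent conjugate to $32$. We use two classical facts.

- $\|T_{t_0}g\|_2\le\|g\|_{p'}$ when $e^{-2t_0}=p'-1$ (Nelson, 1973).
- $T_t$ extends to a holomorphic family of contractions of $L^{p'}$ on a sector about the positive axis, whose angle depends only on $p'$ (Stein, 1970, Chapter III).

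Both hold for functions with values in a Euclidean space. The first extends by positivity and the second by the Marcinkiewicz–Zygmund theorem. Call $g\in L^{p'}$ an *$\ell$-tail* if it is orthogonal to all polynomials of degree below $\ell$.

**Lemma B.1** (Decay of Tails). *There are constants $R>t_0$ and $b\ge1$ such that every $\ell$-tail satisfies*

$$\|T_tg\|_{p'}\le\begin{cases}e^{-\ell(t/R)^b}\|g\|_{p'},&0<t\le R,\\ e^{-\ell(t-t_0)}\|g\|_{p'},&t\ge R.\end{cases}$$

*Proof.* Normalize $\|g\|_{p'}=1$, take $\|h\|_{32}=1$, and put $\varphi(\zeta)=\langle T_\zeta g,h\rangle$. Choose $\theta\le\pi/4$ smaller than the angle of the sector. Then $|\varphi|\le1$ for $|\arg\zeta|\le\theta$. When also $\operatorname{Re}\zeta\ge t_0$, the Hermite expansion of $T_{t_0}g\in L^2$ gives

$$|\varphi(\zeta)|\le e^{-\ell(\operatorname{Re}\zeta-t_0)}.$$

Set $R=(t_0+1)/\cos\theta$ and $b=\pi/(2\theta)$. The bounded holomorphic function $\varphi(\zeta)\exp(\ell(\zeta/R)^b)$ has modulus at most one on the rays $\arg\zeta=\pm\theta$ and on the arc $|\zeta|=R$. The maximum principle completes the proof. $\square$

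**Lemma B.2** (Dimension-Free Approximation). *There are constants $C,c_0>0$ with the following property. Let $w$ be smooth, with $w$ and all its derivatives of at most exponential growth. If $\ell\ge2m\ge2$, then some polynomial $h$ of degree below $\ell$ satisfies*

$$\|w-h\|_{32}\le(C\ell^{-c_0})^m\|\nabla^mw\|_{32}.$$

*Proof.* Mehler's formula gives

$$\nabla T_tg(y)=(e^{2t}-1)^{-1/2}E\big[g(e^{-t}y+\sqrt{1-e^{-2t}}\,G)\otimes G\big].$$

Pair this with a matrix $B$ having $|B|=1$, and use Hölder's inequality with $(E|BG|^{32})^{1/32}\le\sqrt{32}$. It follows that $\|\nabla T_tg\|_{p'}\le Ct^{-1/2}\|g\|_{p'}$. By the semigroup property,

$$\|\nabla T_tg\|_{p'}\le Ct^{-1/2}\|T_{t/2}g\|_{p'}.$$

For an $\ell$-tail $g$, put $g_1=\int_0^\infty\nabla T_tg\,dt$. Lemma B.1 gives $\|g_1\|_{p'}\le C\ell^{-1/(2b)}\|g\|_{p'}$. Gaussian integration by parts shows that $g_1$ is an $(\ell-1)$-tail. Since $Eg=0$ and $\frac d{dt}\langle w,T_tg\rangle=-\langle\nabla w,\nabla T_tg\rangle$, we also have

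$$\langle w,g\rangle=\langle\nabla w,g_1\rangle.$$

All of this applies to vector-valued functions, so we may repeat it $m$ times. The order of the tail stays at least $\ell/2$. Therefore

$$|\langle w,g\rangle|\le(C\ell^{-1/(2b)})^m\|\nabla^mw\|_{32}\|g\|_{p'}.$$

By Hahn–Banach, the supremum of the left side over $\ell$-tails of norm one is the $L^{32}$ distance from $w$ to the polynomials of degree below $\ell$. $\square$

For a polynomial $f\not\equiv0$ of degree at most $D$ and $0<\eta\le1$, define

$$\Phi=(f,\eta\nabla f,\dots,\eta^D\nabla^Df),\qquad S=|\Phi|^2.$$

The last nonzero derivative of $f$ is constant, so $S>0$ everywhere. The definition and the Leibniz rule give

$$|\nabla^j\Phi|\le\eta^{-j}|\Phi|,\qquad|\nabla^jS|\le(2/\eta)^jS.\tag{4}$$

**Lemma B.3** (Local Size). *For a Gaussian vector with identity covariance and any mean, and for $0<\delta<1$,*

$$P\big(f^2<(1-\delta^2)S\big)\le CD^3\eta/\delta.$$

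*Proof.* Translate so that the mean is zero. We claim that every vector-valued polynomial $F$ of degree at most $D$ satisfies

$$P(|\nabla F|>t|F|)\le CD^2/t.\tag{5}$$

Take independent standard Gaussian vectors $G,G',g$, and put

$$\varphi(\theta)=\langle g,F(G\cos\theta+G'\sin\theta)\rangle.$$

Unless $\varphi\equiv0$, it equals $e^{-iD\theta}$ times a polynomial in $e^{i\theta}$ with at most $2D$ roots $\zeta_j$. Hence $|\varphi'/\varphi|\le D+\sum_j|e^{i\theta}-\zeta_j|^{-1}$. For $t\ge2D$, the inequality $|\varphi'|>t|\varphi|$ forces $e^{i\theta}$ to lie within $4D/t$ of a root. Rotation invariance then gives

$$P\big(|\langle g,\nabla F(G)G'\rangle|>t|\langle g,F(G)\rangle|\big)\le CD^2/t.$$

This bound is trivial for $t<2D$.

Given $G$, the Paley–Zygmund inequality shows that $|\langle g,\nabla F\,G'\rangle|\ge|\nabla F|/2$ with probability at least $1/16$. Also $|\langle g,F\rangle|\le6|F|$ except with probability at most $1/36$. Both hold with probability at least $1/32$, which proves (5).

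Apply (5) to $F=\nabla^jf$ for $j<D$, with $t=\delta/\eta$. Outside the union of these events, $\eta^j|\nabla^jf|\le\delta^j|f|$ for every $j$, and so $S\le f^2/(1-\delta^2)$. $\square$

**Lemma B.4** (Polynomial Reciprocals). *Let $S>0$ be a polynomial with $|\nabla^jS|\le A^jS$ for all $j$, where $A\ge1$. For $\beta>0$ and $0<\varepsilon<1$ there is a polynomial $h$ with*

$$\|1-hS^\beta\|_{16}\le\varepsilon,\qquad\deg h\le\big(CA(1+\beta)\log(e/\varepsilon)\big)^C.$$

*Proof.* Scale $S$ so that $E\log S=0$. Since $\log S$ is $A$-Lipschitz, Gaussian concentration gives $\|S^{\pm\beta}\|_{32}\le e^{16\beta^2A^2}$.

Put $w=S^{-\beta}$. The chain rule expresses $\nabla^mw$ as a sum over at most $m^m$ set partitions. Each term has norm at most $(\beta+m)^mA^mw$.

Take $m=\lceil32\beta^2A^2+\log(1/\varepsilon)\rceil$. Take the least $\ell\ge2m$ with $C\ell^{-c_0}Am(\beta+m)\le1/e$. Lemma B.2 gives $h$ with $\|w-h\|_{32}\le e^{-m+16\beta^2A^2}$. Multiply by $S^\beta$ and apply Hölder's inequality. $\square$

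**Proof of Theorem 5.3.** Take $\delta=\varepsilon/4$, and let $\eta$ be a sufficiently small constant times $\varepsilon^5/D^3$. Lemma B.3 gives $\|1-f^2/S\|_4\le\varepsilon/2$.

By (4) and Lemma B.4, there is an $h$ of the required degree for which $v=hS^{1/4}$ satisfies $\|v-1\|_{16}\le\varepsilon/30$. Then $\|v^4-1\|_4\le\varepsilon/2$. Since $g^2=v^4f^2/S$ and $f^2\le S$, we obtain $\|g^2-1\|_4\le\varepsilon$.

At every point $g\operatorname{sign}f=|g|$, so

$$|g-\operatorname{sign}f|=\big||g|-1\big|\le|g^2-1|.$$

The function $(g^2-1)^2$ is a polynomial with $L^2$ norm at most $\varepsilon^2$. Hence $E_\nu|g-\operatorname{sign}f|\le\varepsilon\sqrt\Lambda$, and the corresponding Gaussian expectation is at most $\varepsilon$.

Finally, the polynomial representing $E_\nu$ on polynomials of degree at most $4\deg g$ has mean one and norm $\Lambda$. Thus $|E_\nu g-E_{\mathcal N}g|\le\sqrt{\Lambda^2-1}\,\|g\|_2$, and $\|g\|_2\le2$. $\square$

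# C Appendix to Section 5: Optimal Accuracy

Assume that the model is stable. Constants may now depend on its parameters, but exponents remain absolute. Put $T=\lceil\log^2V\rceil$.

**Two Laws.** We define a *real* law $P$ and an *auxiliary* law $P^\circ$. Under both, $U$, $Z$ and the side information are generated as in Section 4. Round $t=1,\dots,T$ then produces, in this order, matrices

$$c_t\in\mathbb R^{K\times K},\quad R_t\in\mathbb R^{N\times K},\quad d_t\in\mathbb R^{K\times K},\quad R_t'\in\mathbb R^{V\times K}.$$

The *transcript* consists of these matrices and the side information. Every occurrence of "noise" below means fresh independent standard Gaussian entries.

Under $P^\circ$, the entries of $c_t$ and $d_t$ are independent $\mathcal N(0,V)$ variables, and

$$R_t=Uc_t/\sqrt V+\text{noise},\qquad R'_t=Zd_t/\sqrt V+\text{noise}.$$

Given any initial part of the transcript, all rows of $U$ and $Z$ are independent under $P^\circ$. Let $\hat U_t$ be the $P^\circ$ posterior mean of $U$ just after $R_t$. Let $\hat Z_t$ be that of $Z$ at the start of round $t$. Their rows are the posterior means of Section 4.2 at the matrices $Q_t$ and $Q'_{t-1}$ respectively, where

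$$Q_t=\frac1V\sum_{i\le t}c_ic_i^\top,\qquad Q_t'=\frac1V\sum_{i\le t}d_id_i^\top.$$

We use these same functions of the transcript under $P$.

Choose $a_t\in\mathbb R^{V\times K}$ by a fixed measurable rule, so that the columns of $a_1,\dots,a_t$ are orthonormal and their span contains the columns of $\hat Z_t$. Choose $b_t\in\mathbb R^{N\times K}$ in the same way for $\hat U_t$. Under $P$, set

$$c_t=Z^\top a_t+\text{noise},\qquad R_t=UZ^\top a_t/\sqrt V+\text{noise},$$
$$d_t=U^\top b_t+\text{noise},\qquad R_t'=ZU^\top b_t/\sqrt V+\text{noise}.$$

Let $A_t^\perp$ and $B_t^\perp$ project onto the orthogonal complements of the two spans. Under both laws define

$$\tilde Y=(U-\hat U_T)(Z-\hat Z_T)^\top/\sqrt V+\text{noise},$$
$$Y=\sum_{t\le T}\big(B_{t-1}^\perp R_ta_t^\top+b_tR_t'^\top A_t^\perp\big)+B_T^\perp\tilde YA_T^\perp.\tag{6}$$

Finally, draw $u_0$ and $G$ independently of everything above. For $s\in[0,1]$ put

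$$\xi=(Z-\hat Z_T)u_0/\sqrt V,\qquad x(s)=\hat Z_Tu_0/\sqrt V+s\xi+G.$$

**Lemma C.1** (Reconstruction). *Under $P$, the pair $(x(1),Y)$ has law (2), jointly with the hidden variables and the side information.*

*Proof.* Consider the maps

$$H\mapsto B_{t-1}^\perp Ha_ta_t^\top,\qquad H\mapsto b_tb_t^\top HA_t^\perp,\qquad H\mapsto B_T^\perp HA_T^\perp.$$

They are mutually orthogonal projections that sum to the identity. List them in order of use as $\mathcal P_1,\mathcal P_2,\dots$.

Since $B_T^\perp\hat U_T=0$ and $A_T^\perp\hat Z_T=0$, the $j$th term of (6) is $\mathcal P_j(UZ^\top/\sqrt V)+W_j$. Conditionally on the hidden variables and the past, $\mathcal P_j$ is fixed and $W_j$ is standard Gaussian on its range. For fixed $H$, the process

$$\exp\sum_{j\le J}\big(i\langle H,W_j\rangle+|\mathcal P_jH|^2/2\big)$$

is therefore a martingale. Because $\sum_j|\mathcal P_jH|^2=|H|^2$, the sum of the $W_j$ is standard Gaussian given the hidden variables and the side information. The claim for $x(1)$ is immediate. $\square$

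**Lemma C.2** (Change of Measure). *If $P^\circ(\mathcal E)\le e^{-\log^4V}$, then $P(\mathcal E)\le C/\log V$.*

*Proof.* Use the chain rule for $\mathrm{KL}(P\|P^\circ)$. Each $c_t$ contributes $O(\log V)$, since $|Z^\top a_t|^2=O(V)$. Each $R_t$ contributes

$$E|U(c_t-Z^\top a_t)|^2/(2V)=O(1).$$

The same bounds hold for $d_t$ and $R_t'$. All other conditional laws agree, so the divergence is $O(\log^3V)$. Now apply $P(\mathcal E)\log(1/P^\circ(\mathcal E))\le\mathrm{KL}(P\|P^\circ)+\log2$. $\square$

By stability we can fix $\varepsilon_0>0$ such that

$$\kappa:=\big\|(\mathcal K_u+\varepsilon_0)^{1/2}(\mathcal K_z+\varepsilon_0)^{1/2}\big\|_{\rm op}<1.$$

Let $\Gamma_n$ and $\Gamma_v'$ be the $P^\circ$ posterior covariances of $u_n$ and $z_v$ given the full transcript. Call the transcript *good* if the following two conditions hold.

- $|\hat Z_{T+1}-\hat Z_T|^2\le\sqrt V\log^5V$.
- The operators $H\mapsto V^{-1}\sum_n\Gamma_nH\Gamma_n$ and $H\mapsto V^{-1}\sum_v\Gamma_v'H\Gamma_v'$ are within $\varepsilon_0/2$ of $\mathcal K_u$ and $\mathcal K_z$ in operator norm.

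**Lemma C.3** (Convergence). *Under $P$, the transcript is good with probability $1-o(1)$, and $\hat Z_T^\top\hat Z_T/V\to Q^*$ in probability.*

*Proof.* Put $\Delta=V^{-1/2}\log^4V$. Under $P^\circ$, given all $c_t$ and $d_t$, the document rows are i.i.d., as are the word rows. Hoeffding's inequality gives, for all $t\le T$,

$$\hat Z_t^\top\hat Z_t/V=F_z(Q'_{t-1})+O(\Delta),\qquad\hat U_t^\top\hat U_t/V=\alpha F_u(Q_t)+O(\Delta).\tag{7}$$

Posterior means form a martingale, so it also gives

$$|\hat Z_{T+1}-\hat Z_T|^2/V=\operatorname{tr}\big(F_z(Q'_T)-F_z(Q'_{T-1})\big)+O(\Delta).\tag{8}$$

Likewise, the two operators in the definition of a good transcript are within $O(\Delta)$ of their expectations at $Q_T$ and $Q_T'$.

At the start of round $t$, the matrices $a_1,\dots,a_t$ are known. The rows of $Z-\hat Z_t$ are then independent, centered and bounded under $P^\circ$. The analogous statement holds for $U-\hat U_t$ just after $R_t$. Hoeffding's inequality gives

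$$|(Z-\hat Z_t)^\top a_i|+|(U-\hat U_t)^\top b_i|=O(\log^3V)\qquad(i\le t\le T).\tag{9}$$

These statements fail with total $P^\circ$ probability $e^{-\Omega(\log^6V)}$. By Lemma C.2 they hold under $P$ with probability $1-o(1)$.

Under $P$, the noise in every $c_i$ and $d_i$ has norm at most $\log V$ with probability $1-o(1)$. By (9), the matrix $(c_1,\dots,c_t)$ is then within $O(\log^4V)$ of $\hat Z_t^\top(a_1,\dots,a_t)$. The columns of $\hat Z_t$ lie in the span of the $a_i$, so $Q_t=\hat Z_t^\top\hat Z_t/V+O(\Delta)$. Similarly $Q'_t=\hat U_t^\top\hat U_t/V+O(\Delta)$. Since $F_u$ and $F_z$ are Lipschitz, (7) yields

$$Q_1=Q^{(1)}+O(\Delta),\qquad Q_{t+1}=\Psi(Q_t)+O(\Delta).$$

By stability, $\Psi$ is a contraction near $Q^*$ in a suitable norm. The sequence enters that neighborhood after a bounded number of steps and stays there. Consequently $Q_{T-1}$ and $Q_T$ equal $Q^*+O(\Delta)$, while $Q'_{T-1}$ and $Q'_T$ equal $\alpha F_u(Q^*)+O(\Delta)$. The claims follow from (7), (8) and continuity. $\square$

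**Lemma C.4** (Small Low-Degree Norm). *Fix a good transcript, $u_0$ and $s\in[0,1]$. Let $G'$ be a fresh standard Gaussian vector. Let $\nu$ be the conditional $P^\circ$ law of*

$$\big(\tilde Y,\ s\xi+G,\ V^{1/4}\xi+G'\big).$$

*Then $\Lambda_\ell(\nu)\le\exp(C\log^{10}V)$ for all $\ell\le\sqrt V$.*

*Proof.* For a bounded signal $\Xi$ plus independent standard Gaussian noise, the Hermite expansion gives

$$\Lambda_\ell^2=\sum_{j\le\ell}E\langle\Xi,\Xi'\rangle^j/j!,\tag{10}$$

where $\Xi'$ is an independent copy (Kunisky et al., 2019). Write $\tilde U=U-\hat U_T$ and $\tilde Z=Z-\hat Z_T$, and use primes for independent conditional copies. In our case $\langle\Xi,\Xi'\rangle=\langle H_u,H_z\rangle$, where

$$H_u=\frac{\tilde U^\top\tilde U'}{\sqrt V}+\Big(1+\frac{s^2}{\sqrt V}\Big)u_0u_0^\top,\qquad H_z=\frac{\tilde Z^\top\tilde Z'}{\sqrt V}.$$

These two matrices are independent. Their means have norms at most $2$ and $\log^5V$ respectively. After centering, each is a sum of independent matrices of norm $O(V^{-1/2})$.

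If $w,w'$ are i.i.d. with second moment $\Gamma$, then $E\langle H,ww'^\top\rangle^2=\langle H,\Gamma H\Gamma\rangle$. Row $n$ of $\tilde U$ has second moment $\Gamma_n$. Row $v$ of $\tilde Z$ has second moment $\Gamma'_v+m_vm_v^\top$, where $m_v$ is row $v$ of $\hat Z_{T+1}-\hat Z_T$ and $\sum_v|m_v|^2=o(V)$. For large $V$, the covariances of $H_u$ and $H_z$ are therefore at most $\mathcal K_u+\varepsilon_0$ and $\mathcal K_z+\varepsilon_0$.

Put $\zeta_u=(\mathcal K_u+\varepsilon_0)^{-1/2}(H_u-EH_u)$, and define $\zeta_z$ likewise. Fix $\kappa<\kappa_1<\kappa_2<1$. The definition of $\kappa$ and Young's inequality give

$$|\langle H_u,H_z\rangle|\le\frac{\kappa_1}2\big(|\zeta_u|^2+|\zeta_z|^2\big)+C\log^{10}V.$$

Apply Bernstein's inequality on a sufficiently fine fixed net of the unit sphere in $\mathbb R^{K\times K}$. For $\zeta=\zeta_u,\zeta_z$ it gives

$$P^\circ(|\zeta|>r)\le Ce^{-\kappa_2r^2/2}\qquad(0\le r\le V^{1/3}).$$

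On the event that both norms are at most $V^{1/3}$, bound the truncated series in (10) by $\exp|\langle H_u,H_z\rangle|$. By independence, this event contributes at most $C\exp(C\log^{10}V)$.

The complementary event has probability $e^{-\Omega(V^{2/3})}$. Since $|\langle H_u,H_z\rangle|\le CV$ always, the truncated series is at most $e^{O(\sqrt V\log V)}$. That event therefore contributes $o(1)$. $\square$

From now on let $D=\lfloor V^c\rfloor$ and $\eta=D^{-5}$. The absolute constant $c\le1/25$ is chosen in the next proof.

**Lemma C.5** (The Unlearned Signal Is Invisible). *Let $f\not\equiv0$ be a polynomial in $(x,Y)$ of degree at most $D$, with coefficients depending on the side information. Form $\Phi$ and $S$ using derivatives in all entries of $(x,Y)$, and put*

$$\sigma(s)=\frac{|\nabla_x\Phi(x(s),Y)\,\xi|}{|\Phi(x(s),Y)|}.$$

*For large $V$, uniformly in $f$,*

$$P^\circ\Big(\text{the transcript is good and }\int_0^1\sigma(s)\,ds>\tfrac14\Big)\le e^{-\log^{11}V}.$$

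*Proof.* Fix a good transcript, $u_0$ and $s$. Write $(\tilde Y,\tilde x,g)$ for the three coordinates in Lemma C.4.

By (6), the pair $(x(s),Y)$ is an affine function of $(\tilde x,\tilde Y)$ whose linear part is an orthogonal projection. Substitute this function into $S$ and $\nabla_x\Phi$. The resulting polynomial $S$ still satisfies the second bound in (4).

Put $k=\lceil\log^{11}V\rceil$ and $J=|\nabla_x\Phi\,g|^2$. Lemma B.4 supplies a polynomial $h$ such that

$$\mathcal R=1-hS^k\quad\text{satisfies}\quad\|\mathcal R\|_{16}\le e^{-k}.$$

The polynomials $\mathcal R^2$ and $(hJ^k)^2$ have degree at most $(CDk)^C$, with $C$ absolute. Choose $c$ so that this is at most $\sqrt V$ for large $V$. Write $\Lambda=\Lambda_{\lfloor\sqrt V\rfloor}(\nu)$.

Under $\mathcal N$, the vector $g$ is independent of the other coordinates. Gaussian moment bounds and (4) give $\|J/S\|_{8k}\le16k/\eta^2$. Since $hJ^k=(J/S)^k(1-\mathcal R)$, Hölder's inequality gives

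$$\|hJ^k\|_4\le2(16k/\eta^2)^k.$$

Set $\rho=16ek/\eta^2$. If $J/S\ge\rho$, then either $|\mathcal R|\ge1/2$ or $|hJ^k|\ge\rho^k/2$. Markov's inequality and the definition of $\Lambda$ now give

$$\nu(J/S\ge\rho)\le4\Lambda\|\mathcal R\|_4^2+4\Lambda\rho^{-2k}\|hJ^k\|_4^2\le20\Lambda e^{-2k}.$$

Under $\nu$ we have $g=V^{1/4}\xi+G'$. By the symmetry of $G'$, the inequality $J/S\ge\sqrt V\,\sigma(s)^2$ holds with probability at least $1/2$ given all other variables. Also $\sqrt\rho\,V^{-1/4}\le1/8$ for large $V$, because $\eta\ge V^{-1/5}$. Hence

$$P^\circ\big(\sigma(s)>1/8\mid\text{transcript},u_0\big)\le40\Lambda e^{-2k}.$$

Finally, (4) gives $\sigma(s)\le|\xi|/\eta\le C/\eta$. Apply Fubini's theorem and Markov's inequality to $\int_0^1(\sigma(s)-1/8)_+\,ds$. The probability in the statement is at most $C\eta^{-1}\Lambda e^{-2k}$, and Lemma C.4 completes the proof. $\square$

**Proof of Theorem 5.1.** Lemma A.2 gives the lower bound. For the upper bound, take any threshold classifier of degree $D=\lfloor V^c\rfloor$. Polynomials that vanish identically have constant sign and can be ignored.

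With $P$ probability $1-o(1)$, uniformly over classifiers, each of its remaining polynomials $f$ satisfies

$$\int_0^1\sigma(s)\,ds\le\frac14,\qquad|f(x(1),Y)|\ge\frac{\sqrt3}2|\Phi(x(1),Y)|.\tag{11}$$

The first inequality follows from a union bound in Lemma C.5, together with Lemmas C.2 and C.3. For the second, condition on the hidden variables and the side information, and use Lemmas C.1 and B.3 with $\delta=1/2$. Its total failure probability is $O(D^4\eta)=O(1/D)$.

By Grönwall's inequality and (11),

$$|\Phi(x(0),Y)-\Phi(x(1),Y)|\le(e^{1/4}-1)|\Phi(x(1),Y)|<|f(x(1),Y)|.$$

The first coordinate of $\Phi$ is $f$, so no sign changes. With probability $1-o(1)$, the classifier therefore gives the same answer on $(x(1),Y)$ and on $(x(0),Y)$.

Now $x(0)=\hat Z_Tu_0/\sqrt V+G$, where $(u_0,G)$ is independent of $Y$ and the transcript. Given those data, no rule can predict $y_0$ from $x(0)$ with accuracy above $a(\hat Z_T^\top\hat Z_T/V)$. By Lemma C.3 and bounded convergence,

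$$\mathrm{Acc}_V(D)\le E\,a(\hat Z_T^\top\hat Z_T/V)+o(1)=a(Q^*)+o(1).$$

It remains to treat the Poisson counts. For $\lambda\ge1$, the laws $\operatorname{Pois}(\lambda)$ and $\mathcal N(\lambda,\lambda)$ can be coupled with mean squared difference bounded by an absolute constant (Rio, 2009). Given the hidden variables, each standardized count can thus be coupled to its counterpart in (2) with mean squared difference $O(V/L)$.

When $L\ge V^4$, the two complete data arrays have expected squared distance $O(1/V)$. They are therefore within $V^{-1/3}$ with probability $1-o(1)$. By (4), such a displacement changes $\Phi$ by at most

$$(e^{V^{-1/3}/\eta}-1)|\Phi|=o(1)|\Phi|.$$

The second inequality in (11) again shows that no sign changes. Hence every threshold classifier of degree at most $V^c$ has the same accuracy in the two models, up to a uniform $o(1)$. $\square$

**Proof of Corollary 5.2.** Write $\Pi=I-\mathbf 1\mathbf 1^\top/K$.

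*Part 1.* Include the target as a row of the data. Ignoring the reference, fit the signal matrix by least squares over all $K^{2V+1}$ assignments of classes and types, breaking ties at random. The least-squares inequality and a Gaussian union bound show that the squared error is $O(V\log K)$ with probability $1-o(1)$.

Each wrong entry of the fitted pattern $\mathbf 1\{y_n=\tau_v\}$ contributes $K^2/(2V)$ to that error. Hence only $O(V\log K/K)$ rows contain more than $V/(2K)$ wrong entries.

The $K$ true row patterns are at mutual Hamming distance $(2/K+o(1))V$. Every remaining row is therefore closer to its own pattern than to any other, by a margin linear in $V$. The tagged words form an independent random sample of the columns, on which the true patterns are known. By Hoeffding's inequality, choosing the nearest pattern on that sample labels all these rows correctly with probability $1-o(1)$. Exchangeability gives the claim for the target.

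*Part 2.* Here $\Psi_p=(1-p)\Psi_0+pE[zz^\top]$ and $\Psi_0(0)=0$. At $p=0$ and $Q=0$ we have $\Gamma_u=\Pi/K$ and $\Gamma_z=K\Pi/2$. The derivative of $\Psi_0$ at zero is thus $H\mapsto\Pi H\Pi/4$.

For small $p$, contraction gives $Q^*=O(p)$, and stability follows by continuity. Theorem 5.1 applies, and $a(Q^*)\to1/K$ as $p\to0$.

*Part 3.* Use only the tagged words and choose the nearest class mean. This is an argmax of linear scores. The squared distance between two class means tends to $pK$. The limiting error is therefore at most $Ke^{-pK/8}\le1/K$. $\square$
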